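\documentclass[a4paper]{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Parallelising the Exact Bootstrap Particle Filter\\ with Deferred Butterfly Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel particle filters usually save communication by changing the resampling step, at some cost in accuracy. We show that no change is needed if the output may be delayed. On $m=2^S$ processing elements with $M$ particles each, we generate the bootstrap particle filter with $N=mM$ particles exactly, genealogy included, in blocks of $L$ time steps. Under the usual strong mixing assumption, and for $L$ up to a constant multiple of $\min\{M/\log^3N,\sqrt{N/\log N}\}$, a whole block takes at most $5\log_2m$ rounds of pairwise communication with high probability. Each element then simulates at most $(1+\eta)M$ particles per time step, for any fixed $\eta>0$. A smaller polynomial range of $L$ is obtained under a bound on likelihood ratios that involves no forgetting.

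The number of rounds is optimal within a factor of five. For atomless models, a similarly balanced scheme with the same look-ahead needs $\log_2m$ rounds per $L$ steps, if it is exact for all bounded positive likelihoods and knows them only through evaluations. For fixed $M$, the likelihood ratio bound also gives an exact filter with logarithmic look-ahead and expected parallel time $O((\log\log m)^3)$ per step.
\end{abstract}

\section{Introduction}

Each step of the bootstrap particle filter (BPF) of \citet{gordon93} compares the weight of every particle with the sum of all weights. When $N=mM$ particles are spread over $m$ processing elements (PEs), this seems to force all PEs to communicate at every time step. The usual remedy is to replace the BPF by a filter with weaker interactions. \citet{hwc18} use a butterfly of $\log_2m$ pairwise stages per time step. Under strong mixing they prove a time uniform error bound of order $\sqrt{\log_2(m)/N}$, in place of $1/\sqrt N$, and they ask whether the time saved outweighs the error added.

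We show that communication can be traded against delay instead of accuracy. Our algorithm works in the same architecture and processes $L$ observations at a time. Its output has exactly the law of the BPF. We prove three results.
\begin{enumerate}
\item With high probability a block of $L$ steps takes at most $5\log_2m$ stages in total, and simulates only a fraction $\eta$ more particles than the BPF (Theorem \ref{thm:main}). Under strong mixing, $L$ may be of order $\min\{M/\log^3N,\sqrt{N/\log N}\}$. Under a likelihood ratio bound alone, it may be of order $\min\{M^{1/3}/\log N,(N/\log N)^{1/4}\}$.
\item Under the likelihood ratio bound, if $M$ is fixed and $L=\lceil\log_2N\rceil$, the expected parallel time per step is $O((\log\log m)^3)$ (Theorem \ref{thm:fixed}).
\item For atomless models, every balanced scheme with look-ahead $L$ that is exact for all bounded positive black-box likelihoods needs $\log_2m$ stages per $L$ steps (Theorem \ref{thm:lower}).
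\end{enumerate}
In these ranges, and for this class of schemes, the optimal number of stages per time step is therefore of order $\log_2(m)/L$. For example, under strong mixing with $m=M$, the exact BPF needs only $O(\log^4(M)/M)$ stages per time step. The delay is immaterial when the data are recorded in advance, as in likelihood evaluation. Every distributional result about the BPF applies to the output unchanged.

\subsection{Particle filters and their communication cost}\label{sec:model}

Consider a hidden Markov model on a standard Borel space $\X$, with initial law $\pi_0$, transition kernel $f$ and fixed observations. Write $g_n(x)$ for the likelihood of observation $n$ in state $x$. Generation $0$ of the BPF is an i.i.d.\ sample $\zeta_0^1,\ldots,\zeta_0^N$ from $\pi_0$. Given generation $n$, each of the $N$ particles of generation $n+1$ independently chooses a parent $j$ with probability proportional to $g_n(\zeta_n^j)$, and then a position from $f(\zeta_n^j,\cdot)$. We always make the following assumptions.

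\begin{assumption}\label{a:size}
$N=mM$ and $m=2^S$ for some integers $M,S\geq1$.
\end{assumption}
\begin{assumption}\label{a:pot}
Each $g_n$ is measurable, bounded and strictly positive.
\end{assumption}

We formalise the idealised architecture of \citet{hwc18} as follows. \emph{Periods} of local computation alternate with \emph{stages} of communication. In a stage each PE names at most one partner, on the basis of what it knows, and PEs that name each other exchange messages. The PEs are labelled by $\{0,1\}^S$. \emph{Butterfly stage $s$} pairs the labels that differ only in bit $s$, and a \emph{sweep} consists of the butterfly stages $1,\ldots,S$. One sweep can give all PEs the sum of their vectors, or perform a broadcast, a gather or a scatter.

The \emph{cost} of a computation is the sum, over the periods, of the largest number of operations done by one PE. Real arithmetic, drawing a standard random variable, a draw from $f$, an evaluation of $g_n$, and sending or receiving a number or a position each count as one operation. If a stage has latency $\Delta$, the running time is the cost plus $\Delta$ times the number of stages.

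A scheme is \emph{exact} if its output has the law of the positions and genealogy of the BPF, up to relabelling within generations. Each particle is output by one PE, together with the identity and position of its parent. A scheme has \emph{look-ahead $L$} if, for every $n$, all of generation $n+1$ is output no later than the first period in which $g_{n+L}$ is evaluated.

Most earlier work alters the law of the filter. Besides butterfly resampling, examples are local exchange \citep{bolic05,hw17}, particle islands \citep{verge15}, $\alpha$SMC \citep{wlh16,sen22}, the particle cascade \citep{paige14} and parallel-in-time smoothing \citep{corenflos22}. Some of these retain the rate $1/\sqrt N$, but none of them is the BPF. Among methods that keep global resampling, the balanced algorithm of \citet{varsi21} takes $O(\log N)$ parallel time at every step. The rejection resampler of \citet{murray16} avoids collective operations when a bound on the weights is known, but it reads remote weights at every step. We know of no published balanced implementation of the BPF that communicates less often than once per time step.

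The closest idea is due to \citet{mns17}. Their filter gives each particle a Poisson number of children, so that families can evolve independently and the population size is random. They point out that controlling this size destroys the parallelism. In their concluding remarks they suggest, without analysis, using tentative intensities and correcting the forest later by thinning or superposition. Our construction is of this kind. Speculation and fixed point iteration have also been used to reproduce Metropolis chains exactly \citep{brockwell06,grazzi25}, and a square root contraction appears in the latter work too.

\subsection{Deferred resampling}

Multinomial resampling is a race. Each particle emits children at a rate equal to its weight, and the first $N$ children survive. The only global quantity at step $k$ is the time $\tau_k$ at which the race ends. Given slight overestimates of $\tau_0,\ldots,\tau_{L-1}$, the PEs can simulate a superset of the next $L$ generations without communicating.

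The difficulty is to prune this superset. The value of $\tau_k$ depends on exactly which particles survived the earlier races, so the obvious method still needs $L$ global computations in sequence. We find all the $\tau_k$ together. If $N_k(t)$ is the size of generation $k$ when the races are stopped at times $t=(t_0,\ldots,t_{L-1})$, then $\tau$ is a fixed point of the map
\begin{equation}\label{eq:T}
T(t)_k:=t_k\,\frac{N_k(t)}{N_{k+1}(t)},\qquad 0\leq k<L,
\end{equation}
where we put $T(t)_k=t_k$ if either count is zero. We prove that, near $\tau$, one application of $T$ roughly takes the square root of the number of children whose fate is in doubt. The doubtful part of the forest then fits into a butterfly with half as many stages. All iterations together therefore use $O(S+S/2+S/4+\cdots)=O(S)$ stages.

Section \ref{sec:deferred} defines the algorithm and proves that it is exact. Section \ref{sec:filter} bounds its cost, Section \ref{sec:fixed} treats fixed $M$, and Section \ref{sec:lower} gives the lower bound. The proofs of the technical lemmas are in the appendices.

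\subsection{Notations}

We write $\ell:=\log_2N$, $\|\varphi\|:=\sup_x|\varphi(x)|$ and $\mu(\varphi):=\int\varphi\,\ud\mu$. Let $Q_n(x,\ud y):=g_n(x)f(x,\ud y)$ and $Q_{p,k}:=Q_p\cdots Q_{k-1}$, with $Q_{k,k}$ the identity. Inequalities between vectors are coordinatewise. For positive vectors, $d(t,t'):=\max_k|\log(t_k/t'_k)|$. When we discuss a single block, time is counted from its start. The block then begins with generation $0$, whose $N$ particles are called \emph{roots}, and it uses $g_0,\ldots,g_{L-1}$ to produce generations $1,\ldots,L$.

\section{Deferred resampling}\label{sec:deferred}

The filter starts by drawing $M$ particles from $\pi_0$ on each PE. It then applies Algorithm \ref{alg:block}, given below, to successive blocks. The parameters are $L\geq1$ and $\eta\in(0,1/2]$.

\begin{proposition}\label{prop:exact}
Assume \eqref{a:size} and \eqref{a:pot}. The filter is exact and has look-ahead $L$. Every block starts with at most $2M$ roots on each PE. A block uses at most $5S$ butterfly stages if it does not enter the recovery step, and at most $7S$ in any case.
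\end{proposition}

\subsection{The Poisson forest}

Starting from the roots, give each individual $v$ of generation $k<L$, at position $x_v$, an independent Poisson process on $(0,\infty)\times\X$ with intensity $\ud s\,Q_k(x_v,\ud y)$. A point $(s,y)$ is a child of $v$ with \emph{key} $s$ and position $y$. The algorithm reveals only a finite part of this forest. Each variable is drawn when it is first needed, conditionally on those already drawn, and is then stored.

For $t\in(0,\infty)^L$, let $P_0(t)$ be the set of roots, and let $P_{k+1}(t)$ be the set of children of $P_k(t)$ with keys at most $t_k$. Put $N_k(t):=|P_k(t)|$ and $P(t):=\bigcup_kP_k(t)$. These sets increase with $t$. Since $P_k(t)$ depends only on $t_0,\ldots,t_{k-1}$, we may define $\tau_k$ recursively as the $N$th smallest key among the children of $P_k(\tau)$.

\begin{lemma}\label{lem:race}
The sets $P_k(\tau)$, ordered by key, form a BPF started from the roots. Moreover, $\tau_k\sum_{v\in P_k(\tau)}g_k(x_v)$ has the Gamma$(N,1)$ distribution.
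\end{lemma}
\begin{proof}
Condition on generations $0,\ldots,k$. By the superposition and marking theorems \citep{kingman93}, the keys of the children of $P_k(\tau)$ form a Poisson process of rate $\sum_{v\in P_k(\tau)}g_k(x_v)$, with i.i.d.\ marks independent of the keys. A mark consists of a parent $v$, chosen with probability proportional to $g_k(x_v)$, and a position drawn from $f(x_v,\cdot)$. Take the first $N$ points.
\end{proof}

\subsection{Summaries of the forest}

Let $I=\prod_kI_k$ be a box, with $I_k=[\underline t_k,\overline t_k]$. Call an individual of $P_{k+1}(\overline t)$ \emph{open} if its key lies in $I_k$. Assign each member of $P(\overline t)$ to its most recent open ancestor, counting an individual among its own ancestors. The individuals assigned to $v$ form the \emph{cluster} of $v$. Those with no open ancestor form the \emph{ground cluster}. For any $t\in I$, each cluster lies either wholly inside or wholly outside $P(t)$.

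The \emph{summary} relative to $I$ of the trees of a set of roots has two parts. The first lists the size of the ground cluster in each generation. The second lists the open individuals, generation by generation. For each it records the key, a pointer to the cluster of the parent, and the \emph{profile}, which is the list of the nonzero generation sizes of its own cluster. A summary contains no positions.

\begin{lemma}\label{lem:summary}
Given summaries relative to $I$, each of the following can be done in time linear in their size:
\begin{enumerate}
\item compute the contribution of a summary to $N_0(t),\ldots,N_L(t)$, for a given $t\in I$;
\item convert a summary to one relative to a smaller box;
\item merge the summaries of two disjoint sets of roots;
\item from the summary of all roots, decide whether $\tau\in I$, and if so compute $\tau$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}

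Put $K:=\lceil\eta M/4\rceil$, $\theta:=\eta/(20L)$, $J:=\lfloor\log_2S\rfloor+1$, and
\begin{equation}\label{eq:eps}
s_j:=\lfloor S/2^j\rfloor,\qquad \eps_j:=\min\Big\{\theta,\frac{2^{s_j}}{m\ell^2}\Big\},\qquad 0\leq j\leq J.
\end{equation}
A PE is \emph{active at level $j$} if all bits of its label after the first $s_j$ are zero. All PEs are active at level $0$, and only one is active at level $J$. Write $\mathrm{Box}(t,\eps):=\{t':d(t,t')\leq\eps\}$.

\begin{algorithm}[!ht]
\caption{One block of deferred resampling}\label{alg:block}
\begin{description}
\item[1. Pilot.] Each PE $i$ that holds $n_i>0$ roots runs a private BPF with $K$ particles, independent of the forest. Its initial particles are i.i.d.\ draws from the roots of that PE. From its empirical measures $\pi^i_p$ it computes $Z^i_k=\prod_{p<k}\pi_p^i(g_p)$ for $0\leq k\leq L$.
\item[2. Sum and shuffle.] One sweep gives all PEs the sums $\Gamma_k=\sum_i(n_i/N)Z_k^i$. At each stage of the same sweep, every root independently moves to the partner PE with probability $1/2$. Put $t^0_k=\Gamma_k/\Gamma_{k+1}$, $I^0=\mathrm{Box}(t^0,\eps_0)$ and $u=e^{\eps_0}t^0$.
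\item[3. Grow.] Each PE generates the part of $P(u)$ that descends from its roots, and summarises it relative to $I^0$. If one of its generations would exceed $(1+\eta/2)M$ individuals, it stops, raises a flag and uses an empty summary.
\item[4. Fold.] For $j=0,\ldots,J-1$, the PEs active at level $j$ do the following.
\begin{enumerate}
\item Add up the counts $N_k(t^j)$, using butterfly stages $1,\ldots,s_j$.
\item Let $t^{j+1}_k$ be the point of $I^j_k$ nearest to $T(t^j)_k$. Convert the summaries to the box $I^{j+1}=I^j\cap\mathrm{Box}(t^{j+1},\eps_{j+1})$.
\item Merge the summaries and flags into the PEs active at level $j+1$, using butterfly stages $s_j,s_j-1,\ldots,s_{j+1}+1$.
\end{enumerate}
\item[5. Solve.] If there is no flag and $\tau\in I^J$, the last active PE computes $\tau$ and broadcasts it. Each PE then outputs its part of $P_1(\tau),\ldots,P_L(\tau)$. Otherwise a failure signal is broadcast.
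\item[6. Recover.] On failure only, gather everything revealed about the forest on one PE. This PE completes the $L$ races sequentially, outputs $P_1(\tau),\ldots,P_L(\tau)$, and scatters $P_L(\tau)$ evenly.
\end{description}
The members of $P_L(\tau)$ are the roots of the next block.
\end{algorithm}

The shuffle is the random phase of the routing method of \citet{valiant82}. It leaves the roots on independent, uniformly distributed PEs. The algorithm uses no information about the model beyond draws from $\pi_0$ and $f$ and evaluations of the $g_k$.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
By Lemma \ref{lem:summary}, both branches output $P(\tau)$ for the same forest. In particular, recovery never redraws a variable. Exactness follows from Lemma \ref{lem:race}. The look-ahead is $L$, since a block is output before the next one starts. The bound on the roots follows from the flag rule or from the even scatter. Steps 2, 4(a), 4(c) and 5 use $S$, $\sum_js_j\leq2S$, $S$ and $S$ stages respectively. Recovery uses $2S$ more.
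\end{proof}

\section{Particle filter with deferred resampling}\label{sec:filter}

It remains to show that recovery is rare and that the work is balanced. We consider two regularity conditions.

\begin{assumption}\label{a:ratio}
There is $b\geq1$ such that $Q_{p,k}1(x)\leq b\,Q_{p,k}1(y)$ for all $p\leq k$ and $x,y\in\X$.
\end{assumption}
\begin{assumption}\label{a:mix}
There are $\delta\geq1$ and $\gamma\in(0,1)$ such that $g_n(x)\leq\delta g_n(y)$ and $f(x,\cdot)\geq\gamma f(y,\cdot)$ for all $n$ and $x,y\in\X$.
\end{assumption}

The second is the strong mixing condition used by \citet{hwc18}. It implies the first, which only bounds the likelihood ratio of future observations from two states. Assumption \eqref{a:ratio} does not imply forgetting. For instance, it holds when $f$ is the identity on two states and $g_n$ alternates between $(1,2)$ and $(2,1)$.

For a constant $C$, call a block \emph{fast} if it uses at most $5S$ stages, its cost is at most $C(L+S)M$, and for each time step every PE makes at most $(1+\eta)M$ draws from $f$ and at most $(1+\eta)M$ likelihood evaluations.

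\begin{theorem}\label{thm:main}
Assume \eqref{a:size} and \eqref{a:pot}, and fix $\eta\in(0,1/2]$ and $r\geq2$. There are constants $c,C>0$, not depending on $m$ or $M$, for which the exact filter of Section \ref{sec:deferred} has the following properties.
\begin{enumerate}
\item If \eqref{a:mix} holds and $L\leq c\min\{M/\ell^3,(N/\ell)^{1/2}\}$, then each block is fast with probability at least $1-N^{-r}$, conditionally on the earlier blocks. The constants depend only on $\delta,\gamma,\eta,r$.
\item If \eqref{a:ratio} holds and $L\leq c\min\{M^{1/3}/\ell,(N/\ell)^{1/4}\}$, the same conclusion holds. The constants depend only on $b,\eta,r$.
\item With neither of these assumptions, if $L$ is fixed and $\ell^3\leq cM$, then the first block is fast with probability at least $1-N^{-r}$. Here the constants also depend on $L$ and on the model.
\end{enumerate}
\end{theorem}

For $L\geq S$, a fast block takes time $O(M+\Delta S/L)$ per step. Running a full butterfly of resampling stages at every step takes time of order $SM+\Delta S$. Under \eqref{a:mix} our output also satisfies the time uniform error bound of order $1/\sqrt N$ for the BPF \citep[Theorem 7.4.4]{delmoral04}, with no factor $\sqrt S$.

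We deduce the theorem from a statement about one block. Condition on the past, and let $\mu_0$ be the empirical probability measure of the roots. Multiplying $g_k$ by a constant divides the corresponding keys and thresholds by that constant and leaves all decisions of the algorithm unchanged. For the analysis we may therefore scale the $g_k$ so that each $\mu_k:=\mu_0Q_{0,k}$ is a probability measure. With this scaling put $h_{p,k}:=Q_{p,k}1$. Then
\[
\mu_p(h_{p,k})=1,\qquad h_{k,k+1}=g_k,\qquad Q_{p,k}(g_k-1)=h_{p,k+1}-h_{p,k}.
\]

\begin{proposition}\label{prop:block}
For $b\geq1$, $\eta\in(0,1/2]$ and $r\geq2$ there are $c,C>0$ with the following property. Suppose that each PE holds at most $2M$ roots and that, for some $\Lambda\geq1$,
\begin{gather}
\max_{0\leq p\leq k\leq L}\|h_{p,k}\|\leq b,\qquad \max_{k<L}\sum_{p=0}^k\|h_{p,k+1}-h_{p,k}\|\leq\Lambda,\label{eq:H}\\
\Lambda^2L\ell^3\leq cM,\qquad\Lambda^2L^2\ell\leq cN.\label{eq:range}
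\end{gather}
Then the block is fast with probability at least $1-N^{-r}$.
\end{proposition}

\subsection{Preliminary results}

Until Proposition \ref{prop:block} is proved we work under its hypotheses. The sum in \eqref{eq:H} is at most $bL$, so we may assume $\Lambda\leq bL$. Constants $C$ may change from line to line and depend only on $b,\eta,r$. The constant $c$ is chosen last, small enough in terms of them.

An assertion is \emph{likely} if, for any prescribed $r'$, its probability is at least $1-N^{-r'}$ when the constants $C$ are large enough and $c$ is then small enough. We freely intersect polynomially many, in $N$, likely events with common constants. Note that $m,L,J\leq N$.

The first lemma shows that the pilot locates $\tau$.

\begin{lemma}\label{lem:pilot}
It is likely that $|\log t^0_k|\leq\eps_0/2$ and $|\log\tau_k|\leq\eps_0/2$ for all $k<L$. On this event $\tau\in I^0$ and $\tau_k\leq u_k\leq e^{2\theta}$.
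\end{lemma}

Since $e^{2\theta L}\leq2$, every product of consecutive $u_k$ or $\tau_k$ is then at most $2$.

For an individual $v$ of generation $p$ and for $k\geq p$, let $Y_k(v)$ count its descendants in generation $k$ along lines whose later keys respect the thresholds $u$. Thus $Y_p(v)=1$. Let $H(v)$ be the number of $k\in\{p,\ldots,L\}$ with $Y_k(v)>0$. A \emph{group} is the set of all PEs with given first $s$ bits, for some $0\leq s\leq S$. An individual is \emph{on} a PE if its root is there after the shuffle.

\begin{lemma}\label{lem:sizes}
It is likely that the following hold for all $k\leq L$, all $p<L$, all groups $G$ and all intervals $W\subset[0,2]$.
\begin{enumerate}
\item At most $(1+\eta/2)M$ members of $P_k(u)$ are on any one PE.
\item If $p<k$, the sum of $Y_k(v)$ over the $v\in P_{p+1}(u)$ with keys in $W$ is at most $C(N|W|+L\ell)$.
\item The sum of $H(v)$ over the $v\in P_{p+1}(u)$ on $G$ with keys in $W$ is at most $C\ell(|G|M|W|+L)$.
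\end{enumerate}
\end{lemma}

Let $\cF_k$ be generated by the pilot, the shuffle, and the keys and positions of all individuals in generations up to $k$. For a finite $\cF_k$-measurable set $A$ of individuals of generation $k$, define the signed measure
\[
X_A(s):=\sum_{\substack{w\text{ a child of }A\\ \mathrm{key}(w)\leq s}}\delta_{x_w}-s\sum_{v\in A}Q_k(x_v,\cdot).
\]

\begin{lemma}\label{lem:noise}
For any such $A$ and any fixed bounded $\varphi$, it is likely that either $|A|>2N$ or, for all $0\leq s\leq s'\leq2$,
\[
\big|X_A(s')(\varphi)-X_A(s)(\varphi)\big|\leq C\|\varphi\|\Big(\sqrt{|A|(s'-s)\ell}+\ell\Big).
\]
\end{lemma}

\subsection{Convergence of the thresholds}

Call a random vector $t$ \emph{adapted} if each $t_k$ is $\cF_{k+1}$-measurable. Then $P_k(t)$ is $\cF_k$-measurable, and $T(t)$ is again adapted. The vector $\tau$ is adapted. The next result is the central estimate. It holds because the forests $P(t)$ and $P(\tau)$ share almost all of their noise.

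\begin{proposition}\label{prop:contract}
Let $t$ be adapted, and fix $\eps\in[L\ell/N,\theta]$. The following implication is likely: if $t\leq u$ and $d(t,\tau)\leq\eps$, then
\[
d(T(t),\tau)\leq C\Lambda\sqrt{\frac{\eps L\ell}{N}}.
\]
\end{proposition}

\begin{proof}
Write $P_k=P_k(\tau)$ and $P'_k=P_k(t)$. We work on the events of Lemmas \ref{lem:pilot} and \ref{lem:sizes}. We also impose the events of Lemma \ref{lem:noise} for the sets $P_k$, $P_k\setminus P'_k$ and $P'_k\setminus P_k$ and the functions $h_{k+1,q}$ and $h_{k+1,q+1}-h_{k+1,q}$. Suppose that $t\leq u$ and $d(t,\tau)\leq\eps$.

Both forests lie in $P(u)$, so their generations have at most $2N$ members. An individual of $P_k\triangle P'_k$ has an ancestor in some generation $p+1\leq k$ whose key lies between $t_p$ and $\tau_p$. Since $|t_p-\tau_p|\leq2\eps$, Lemma \ref{lem:sizes}(b) gives
\begin{equation}\label{eq:symdiff}
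|P_k\triangle P'_k|\leq CL(N\eps+L\ell)\leq CNL\eps.
\end{equation}

Let $\Xi_k$ and $\Xi'_k$ be the counting measures of the positions in $P_k$ and $P'_k$. Define
\[
\rho_k:=\prod_{p<k}\frac{t_p}{\tau_p},\qquad D_k:=\frac{\Xi'_k}{\rho_k}-\Xi_k,\qquad\sigma:=\sqrt{NL\eps\ell}.
\]
Then $D_0=0$, $|\log\rho_k|\leq L\eps\leq1$ and $\sigma\geq\ell$. We have $\Xi_{k+1}=\tau_k\Xi_kQ_k+X_{P_k}(\tau_k)$ and $\Xi'_{k+1}=t_k\Xi'_kQ_k+X_{P'_k}(t_k)$. It follows that
\begin{equation}\label{eq:rec}
D_{k+1}=\tau_kD_kQ_k+e_{k+1},
\end{equation}
where
\begin{align*}
\rho_{k+1}e_{k+1}={}&X_{P'_k\setminus P_k}(t_k)-X_{P_k\setminus P'_k}(t_k)\\
&+\big(X_{P_k}(t_k)-X_{P_k}(\tau_k)\big)-(\rho_{k+1}-1)X_{P_k}(\tau_k).
\end{align*}
Lemma \ref{lem:noise} is uniform in $s$ and $s'$, so it applies at the random thresholds. Together with \eqref{eq:symdiff} it gives, for the functions $\varphi$ listed above,
\[
|e_{k+1}(\varphi)|\leq C\|\varphi\|\Big(\sqrt{NL\eps\ell}+\sqrt{N\eps\ell}+L\eps\sqrt{N\ell}+\ell\Big)\leq C\sigma\|\varphi\|.
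\]
Solving \eqref{eq:rec} yields $D_k=\sum_{p=1}^k\tau_p\cdots\tau_{k-1}\,e_pQ_{p,k}$. By \eqref{eq:H},
\[
|D_k(1)|\leq CL\sigma\quad(k\leq L),\qquad|D_k(g_k-1)|\leq C\Lambda\sigma\quad(k<L).
\]
Lemma \ref{lem:pilot} gives $|\tau_k-1|\leq1/L$. Hence, by \eqref{eq:rec} again,
\begin{align}
|D_{k+1}(1)-D_k(1)|&=\big|\tau_kD_k(g_k-1)+(\tau_k-1)D_k(1)+e_{k+1}(1)\big|\nonumber\\
&\leq C\Lambda\sigma.\label{eq:incr}
\end{align}
By \eqref{eq:range} we have $L\sigma/N\leq L\sqrt{\ell/N}\leq\sqrt c$, so $|D_k(1)|\leq N/2$. Thus $N_k(t)=\rho_k(N+D_k(1))$ is positive. Substituting this into \eqref{eq:T} cancels the factors $\rho_k$ and leaves
\[
\frac{T(t)_k}{\tau_k}=\frac{N+D_k(1)}{N+D_{k+1}(1)}.
\]
By \eqref{eq:incr}, the logarithm of this ratio is at most $C\Lambda\sigma/N$ in absolute value.
\end{proof}

\subsection{Cost of a block}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Define $t^j$ and $I^j$ by the rules of Algorithm \ref{alg:block}, but with the true counts $N_k$, disregarding flags. The rules act coordinatewise, so by induction each $t^j$ is adapted, as are the corners of $I^j$. Also $t^j\in I^0$, so $t^j\leq u$. By Lemma \ref{lem:sizes}(a) it is likely that no flag is raised. In that case these are the vectors that the algorithm computes.

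Put $\kappa:=\Lambda^2L\ell/N$. By \eqref{eq:range}, $\kappa\leq c/(m\ell^2)$ and $\kappa\leq20c\theta/\eta$. For small $c$ this gives $\eps_j\geq\kappa\geq L\ell/N$. Since $2^{s_j/2}\leq\sqrt2\cdot2^{s_{j+1}}$, it also gives
\[
C\sqrt{\eps_j\kappa}\leq\min\Big\{C\theta\sqrt{20c/\eta},\ \frac{C\sqrt{c}\,2^{s_j/2}}{m\ell^2}\Big\}\leq\eps_{j+1}.
\]
Intersect the events of Lemmas \ref{lem:pilot} and \ref{lem:sizes} with those of Proposition \ref{prop:contract} for the pairs $(t^j,\eps_j)$. We claim that on this likely event $\tau\in I^j$ for all $j\leq J$. The case $j=0$ is Lemma \ref{lem:pilot}. If $\tau\in I^j$, then $d(t^j,\tau)\leq\eps_j$, and so $d(T(t^j),\tau)\leq\eps_{j+1}$. Projecting onto a box that contains $\tau$ does not increase the distance to $\tau$. Thus $\tau\in I^{j+1}$, which proves the claim. Recovery is therefore not entered, and at most $5S$ stages are used.

For small $c$ we have $K\leq\eta M/2$, which gives the bounds on draws and evaluations. The pilot, the growth and the final pruning cost $O(LM)$. The vector sums and the broadcast cost $O(LS)$, which is also $O(LM)$. After $s$ stages of the shuffle, the number of roots on a PE is binomial with at most $2^{s+1}M$ trials and success probability $2^{-s}$. It exceeds $4M$ with probability at most $e^{-2M/3}$. So it is likely that the shuffle costs $O(SM)$.

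Finally, any summary relative to $I^j$ that a PE holds describes a group $G$ with $|G|\leq m/2^{s_j}$. Thus $|G|\eps_j\leq\ell^{-2}$. Each $I^j_k$ lies in $[0,2]$ and has length at most $4\eps_j$, and the profile of an open individual $v$ has length at most $H(v)$. By Lemma \ref{lem:sizes}(c), the size of the summary is at most
\begin{equation}\label{eq:sumsize}
CL\ell\big(|G|M\eps_j+L\big)\leq CLM/\ell.
\end{equation}
Summaries are processed or sent in $O(J+S)=O(\ell)$ successive rounds. By Lemma \ref{lem:summary}, these cost $O(LM)$ in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify \eqref{eq:H}. In each case \eqref{eq:range} then follows from the stated restriction on $L$ or $M$.

Under \eqref{a:ratio}, the identity $\mu_p(h_{p,k})=1$ gives $h_{p,k}\leq b$ for any roots. Taking $\Lambda=bL$ proves (b).

Under \eqref{a:mix}, the identity $h_{p,k}=g_p\,f(h_{p+1,k})$ gives \eqref{a:ratio} with $b=\delta/\gamma$. As in \citet[Chapter 4]{delmoral04}, consider the Markov kernels
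\[
R_q(x,\ud y):=\frac{f(x,\ud y)h_{q+1,k}(y)}{f(h_{q+1,k})(x)},\qquad p\leq q<k.
\]
They satisfy $R_q(x,\cdot)\geq\gamma^2R_q(x',\cdot)$, and $h_{p,k+1}/h_{p,k}=R_p\cdots R_{k-1}g_k$. Since $0<g_k\leq\delta$ after scaling, this ratio has oscillation at most $\delta(1-\gamma^2)^{k-p}$. Its mean under the probability measure $h_{p,k}\,\ud\mu_p$ is one. Therefore $\|h_{p,k+1}-h_{p,k}\|\leq b\delta(1-\gamma^2)^{k-p}$. Taking $\Lambda=\delta^2/\gamma^3$ proves (a).

For (c), write $h_{p,k}$ in terms of the unscaled kernels:
\[
h_{p,k}=Q_{p,k}1\cdot\frac{\mu_0(Q_{0,p}1)}{\mu_0(Q_{0,k}1)}\leq\frac{\prod_{q<k}\|g_q\|}{\mu_0(Q_{0,k}1)}.
\]
The roots are i.i.d.\ from $\pi_0$. By Hoeffding's inequality, $\mu_0(Q_{0,k}1)\geq\pi_0(Q_{0,k}1)/2>0$ for all $k\leq L$, except with probability exponentially small in $N$. On this event \eqref{eq:H} holds with $\Lambda=bL$ and with $b$ depending only on $L$ and the model. Apply Proposition \ref{prop:block} with $r+1$ in place of $r$, noting that $N\geq1/c$.
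\end{proof}

\section{Deferred resampling when $M$ is fixed}\label{sec:fixed}

Theorem \ref{thm:main} requires $M$ to be at least polylogarithmic in $m$. When $M$ is fixed, a small subcube of PEs can play the part of one larger PE.

\begin{theorem}\label{thm:fixed}
Assume \eqref{a:size}, \eqref{a:pot} and \eqref{a:ratio}, and fix $M$. For all large $m$ there is an exact scheme with look-ahead $L=\lceil\log_2N\rceil$ that uses only butterfly stages and has the following property. The expected cost and the expected number of stages of each block of $L$ steps are at most $CL(\log\log m)^3$, where $C$ depends only on $M$ and $b$.
\end{theorem}

\begin{proof}
Take $\eta=1/2$. Let $a$ be the least integer such that Theorem \ref{thm:main}(b) applies to $m/2^a$ PEs with $M':=2^aM$ particles each. The value of $N$ is unchanged, so $M'=O(\ell^6)$ and $a=O(\log\log m)$. Each of these large PEs is emulated by a subcube of dimension $a$.

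Spread an array of $O(M')$ records over a subcube, with $O(1)$ records on each PE. By an \emph{array operation} we mean an entrywise computation, a segmented prefix sum or copy, or a sort. Each takes $O(a^2)$ butterfly stages and has cost $O(a^2)$ \citep{batcher68,leighton92}. A bounded number of array operations suffices to delete or replicate records, to look up labels in a table, or to add entries with equal labels.

On the likely event in the proof of Proposition \ref{prop:block}, each generation on a large PE has $O(M')$ members. By \eqref{eq:sumsize} and $L=O(\ell)$, an entire summary also has $O(M')$ entries. Each of the following then takes $O(1)$ array operations per generation.
\begin{itemize}
\item A pilot step: sort uniform variables together with the normalised cumulative weights to find the parents.
\item A growth step: draw Poisson numbers of children, replicate the parents, and draw uniform keys and new positions.
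\item Forming a summary, pruning, and the routines (a), (b) and (d) of Lemma \ref{lem:summary}: look up the status or cluster label of each parent, compare or sort the keys, and add the profile entries with equal labels.
\end{itemize}
There are $O(J)$ such passes through the $L$ generations. There are also $O(S)$ stages between subcubes. Each of them takes $O(1)$ array operations, including the accompanying sum, shuffle or merge. The total is $O((JL+S)a^2)=O(L(\log\log m)^3)$.

Outside the likely event we allow longer arrays, and we perform any recovery on a single PE. All arrays have $O(NL)$ entries, and the races can be completed in $O(NL\ell)$ operations with a priority queue. The cost and the number of stages are thus bounded by a fixed power of $N$. Taking $r$ large makes their contribution to the expectations $O(1)$.
\end{proof}

\section{A lower bound on communication}\label{sec:lower}

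Fix $\pi_0$ and $f$. Call a scheme \emph{universal} if it accesses the $g_n$ only by evaluating them at points of its choice, and is exact for every sequence $(g_n)$ satisfying \eqref{a:pot}. The filter of Section \ref{sec:deferred} is universal. In the next theorem a scheme may know $\pi_0$ and $f$, use shared randomness, and perform unlimited local computation with messages of unlimited length.

\begin{theorem}\label{thm:lower}
Assume \eqref{a:size} and \eqref{a:pot}, and suppose that $\pi_0$ and all $f(x,\cdot)$ are atomless. Consider a universal scheme with look-ahead $L$. Almost surely on the event that no PE evaluates any one of $g_0,\ldots,g_{n-1}$ more than $B$ times, the scheme uses at least
\[
\Big\lceil\frac nL\Big\rceil\Big\lceil\log_2\frac{N-1}{B}\Big\rceil
\]
stages to output generations $1,\ldots,n$. If $B\leq2M-2$, this is at least $S\lceil n/L\rceil$.
\end{theorem}

The bound holds for each individual model, including those that satisfy \eqref{a:mix}. Fast blocks have $B\leq3M/2$, which is at most $2M-2$ for $M\geq4$, and they use at most $5S\lceil n/L\rceil$ stages.

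\begin{proof}
Define the \emph{causal past} of a PE in a given period recursively. It consists of that PE's computations in the period, together with the causal pasts, in the previous period, of the PE itself and of the partner it named in the intervening stage.

Fix $k$ and a PE $i$. Let $E$ be the event that $i$ outputs a particle of generation $k+1$, and that the causal past of its first such output contains at most $N-2$ evaluations of $g_k$. We show that $\P(E)=0$.

Take a finite measurable partition of $\X$ and $\alpha\in(0,1)$. Let $A$ be a union of cells, each included independently with probability $\alpha$, independently of the scheme. For $R>0$, replace $g_k$ by $g_k(1+R\mathbf 1_A)$ and run the scheme again with the same randomness. On $E$, consider the points at which $g_k$ was evaluated in the causal past, together with the position of the parent of the output. These are at most $N-1$ points, so $A$ misses all of them with conditional probability at least $(1-\alpha)^{N-1}$. If it does, induction over the periods shows that the causal past is unchanged, and so is the output. Hence, in the modified model,
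\begin{multline*}
\P(\text{some particle of generation $k+1$ has its parent outside }A)\\
\geq\P(E)(1-\alpha)^{N-1}.
\end{multline*}
The modified likelihoods satisfy \eqref{a:pot}, so the left side can be computed for the BPF. The law of generation $k$ does not depend on $g_k$. As $R\to\infty$, the left side therefore tends to the probability that $A$ contains no particle of generation $k$. This equals $\E[(1-\alpha)^V]$, where $V$ is the number of cells occupied by that generation.

Its $N$ positions are almost surely distinct, because the model is atomless. Along a refining sequence of partitions that separates points, $\E[(1-\alpha)^V]$ thus tends to $(1-\alpha)^N$. We obtain $\P(E)\leq1-\alpha$, and letting $\alpha\to1$ gives $\P(E)=0$.

Number each period by the number of stages before it. Let $F_k$ be the first period in which $g_k$ is evaluated, and let $O_{k+1}$ be the last in which a particle of generation $k+1$ is output. We have shown that almost surely some output of generation $k+1$ has at least $N-1$ evaluations of $g_k$ in its causal past. These took place on at most $2^{O_{k+1}-F_k}$ PEs. On the event in the theorem, for $k<n$,
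\[
O_{k+1}-F_k\geq\Big\lceil\log_2\frac{N-1}B\Big\rceil.
\]
The look-ahead condition says that $F_{k+L}\geq O_{k+1}$. Summing over $k=0,L,2L,\ldots$ with $k<n$ proves the first claim. If $B\leq2M-2$, then $(N-1)/B>m/2$, which gives the second.
\end{proof}

\section{Conclusions}

Under the conditions of Theorem \ref{thm:main}, global resampling at every step does not require communication at every step. For atomless models, Theorem \ref{thm:lower} shows that the resulting number of stages is within a factor of five of the best possible for balanced universal schemes with the same look-ahead. The price is a delay of $L$ steps and the storage of $O(LM)$ particles on each PE.

The results are theoretical. The constants have not been optimised, and we report no timings on real machines. We do not know whether the upper limits on $L$ in Theorem \ref{thm:main} are necessary. The lower bound does not cover schemes that rely on a known bound for the likelihoods.

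\begin{thebibliography}{99}

\bibitem[Agresti(1975)]{agresti75}
Agresti, A. (1975) On the extinction times of varying and random environment branching processes. \textit{J. Appl. Probab.}, \textbf{12}, 39--46.

\bibitem[Batcher(1968)]{batcher68}
Batcher, K.~E. (1968) Sorting networks and their applications. In \textit{Proc. AFIPS Spring Joint Computer Conference}, 307--314.

\bibitem[Blum et~al.(1973)]{blum73}
Blum, M., Floyd, R.~W., Pratt, V., Rivest, R.~L. and Tarjan, R.~E. (1973) Time bounds for selection. \textit{J. Comput. System Sci.}, \textbf{7}, 448--461.

\bibitem[Boli\'c et~al.(2005)]{bolic05}
Boli\'c, M., Djuri\'c, P.~M. and Hong, S. (2005) Resampling algorithms and architectures for distributed particle filters. \textit{IEEE Trans. Signal Process.}, \textbf{53}, 2442--2450.

\bibitem[Brockwell(2006)]{brockwell06}
Brockwell, A.~E. (2006) Parallel Markov chain Monte Carlo simulation by pre-fetching. \textit{J. Comput. Graph. Statist.}, \textbf{15}, 246--261.

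\bibitem[Corenflos et~al.(2022)]{corenflos22}
Corenflos, A., Chopin, N. and S\"arkk\"a, S. (2022) De-Sequentialized Monte Carlo: a parallel-in-time particle smoother. arXiv:2202.02264.

\bibitem[Del~Moral(2004)]{delmoral04}
Del~Moral, P. (2004) \textit{Feynman--Kac Formulae}. New York: Springer.

\bibitem[Gordon et~al.(1993)]{gordon93}
Gordon, N.~J., Salmond, D.~J. and Smith, A.~F.~M. (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \textit{IEE Proc. F}, \textbf{140}, 107--113.

\bibitem[Grazzi and Zanella(2025)]{grazzi25}
Grazzi, S. and Zanella, G. (2025) Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

\bibitem[Heine and Whiteley(2017)]{hw17}
Heine, K. and Whiteley, N. (2017) Fluctuations, stability and instability of a distributed particle filter with local exchange. \textit{Stochastic Process. Appl.}, \textbf{127}, 2508--2541.

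\bibitem[Heine et~al.(2018)]{hwc18}
Heine, K., Whiteley, N. and Cemgil, A.~T. (2018) Parallelising particle filters with butterfly interactions. arXiv:1812.01502.

\bibitem[Kingman(1993)]{kingman93}
Kingman, J.~F.~C. (1993) \textit{Poisson Processes}. Oxford University Press.

\bibitem[Leighton(1992)]{leighton92}
Leighton, F.~T. (1992) \textit{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann.

\bibitem[Miasojedow et~al.(2017)]{mns17}
Miasojedow, B., Niemiro, W. and Startek, M. (2017) Parallel particle MCMC with Poisson resampling. arXiv:1707.01660.

\bibitem[Murray et~al.(2016)]{murray16}
Murray, L.~M., Lee, A. and Jacob, P.~E. (2016) Parallel resampling in the particle filter. \textit{J. Comput. Graph. Statist.}, \textbf{25}, 789--805.

\bibitem[Paige et~al.(2014)]{paige14}
Paige, B., Wood, F., Doucet, A. and Teh, Y.~W. (2014) Asynchronous anytime sequential Monte Carlo. In \textit{Advances in Neural Information Processing Systems 27}, 3410--3418.

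\bibitem[Sen(2022)]{sen22}
Sen, D. (2022) Particle filter efficiency under limited communication. \textit{Biometrika}, \textbf{109}, 921--935.

\bibitem[Valiant(1982)]{valiant82}
Valiant, L.~G. (1982) A scheme for fast parallel communication. \textit{SIAM J. Comput.}, \textbf{11}, 350--361.

\bibitem[Varsi et~al.(2021)]{varsi21}
Varsi, A., Maskell, S. and Spirakis, P.~G. (2021) An $O(\log_2N)$ fully-balanced resampling algorithm for particle filters on distributed memory architectures. \textit{Algorithms}, \textbf{14}, 342.

\bibitem[Verg\'e et~al.(2015)]{verge15}
Verg\'e, C., Dubarry, C., Del~Moral, P. and Moulines, E. (2015) On parallel implementation of sequential Monte Carlo methods: the island particle model. \textit{Stat. Comput.}, \textbf{25}, 243--260.

\bibitem[Whiteley et~al.(2016)]{wlh16}
Whiteley, N., Lee, A. and Heine, K. (2016) On the role of interaction in sequential Monte Carlo algorithms. \textit{Bernoulli}, \textbf{22}, 494--529.

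\end{thebibliography}

\begin{appendices}

\section{Proofs for Section \ref{sec:deferred}}

\begin{proof}[Proof of Lemma \ref{lem:summary}]
(a) Accept the ground cluster, and scan the others in order of generation. Accept a cluster founded in generation $k+1$ if its key is at most $t_k$ and its parent cluster has been accepted. The accepted clusters make up the relevant part of $P(t)$. Add their profiles.

(b) Apply (a) to the upper corner of the smaller box and delete the rejected clusters. Scan the rest in order of generation. A cluster whose key is below the new interval takes the new label of its parent cluster. Any other cluster keeps its own label. Add the profiles with equal labels. A cluster occupies consecutive generations, so one scan determines the lengths of the new profiles and a second fills them in.

(c) Add the two ground profiles, concatenate the lists for each generation, and shift the pointers.

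(d) Proceed as in (a), keeping a running sum of the accepted profiles. Suppose that $\tau_p\in I_p$ has been found for all $p<k$, and that the clusters founded in generations up to $k$ have been decided. The running sum at generation $k+1$ is then the number $N^-$ of children of $P_k(\tau)$ with keys below $\underline t_k$. The children of $P_k(\tau)$ with keys in $I_k$ are the open individuals of generation $k+1$ with an accepted parent cluster. If there are $N^\circ$ of them, then $\tau_k\in I_k$ exactly when $1\leq N-N^-\leq N^\circ$. In that case $\tau_k$ is the $(N-N^-)$th smallest of their keys, which can be found in linear time \citep{blum73}.
\end{proof}

\section{Proofs for Section \ref{sec:filter}}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We use the standard martingale decomposition of unnormalised particle measures \citep{delmoral04}. Given the past, the particles of pilot $i$ at time $p$ are i.i.d.\ with some law $\nu^i_p$. Here $\nu^i_0$ is the empirical measure of the roots of PE $i$, and $Z^i_p\nu^i_p=Z^i_{p-1}\pi^i_{p-1}Q_{p-1}$ for $p\geq1$. For $k<L$, telescoping gives
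\begin{equation}\label{eq:tele}
Z^i_k\pi^i_k(\varphi)-\nu^i_0(Q_{0,k}\varphi)=\sum_{p=0}^kZ^i_p\,(\pi^i_p-\nu^i_p)(Q_{p,k}\varphi).
\end{equation}
The factor $Z^i_p$ is determined before time $p$. Let $U^i_k(\varphi)$ be the right side with $Z^i_p$ replaced by $\min\{Z^i_p,2b\}$. It is a sum of martingale differences, $K$ for each $p$, which are bounded by $4b\|Q_{p,k}\varphi\|/K$.

By Azuma's inequality and \eqref{eq:range}, it is likely that $|U^i_k(1)|\leq C\sqrt{L\ell/K}\leq b$ for all $i$ and $k<L$. For $\varphi=1$ the term $p=k$ in \eqref{eq:tele} vanishes. Induction on $k$ then gives $Z^i_k\leq\nu^i_0(h_{0,k})+b\leq2b$. On this event the truncation has no effect.

Now average \eqref{eq:tele} with the weights $n_i/N\leq2/m$, noting that $\sum_i(n_i/N)\nu^i_0=\mu_0$. Apply Azuma's inequality to $\sum_i(n_i/N)U^i_k(\varphi)$, first for $\varphi=1$ and then for $\varphi=g_k-1$. By \eqref{eq:H} and $mK\geq\eta N/4$, it is likely that for all $k<L$,
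\[
|\Gamma_k-1|\leq C\sqrt{L\ell/N}\leq\tfrac12,\qquad|\Gamma_{k+1}-\Gamma_k|\leq C\Lambda\sqrt{\ell/N}.
\]
Thus $|1/t^0_k-1|\leq C\Lambda\sqrt{\ell/N}$.

By Lemma \ref{lem:race}, the same argument applies to the single filter $P(\tau)$ with $N$ particles, for which the term $p=0$ is absent. It shows that the average of $g_k$ over $P_k(\tau)$ is likely to be within $C\Lambda\sqrt{\ell/N}$ of one. A Gamma$(N,1)$ variable is likely to be within $C\sqrt{N\ell}$ of $N$. Hence it is likely that $|\log t^0_k|$ and $|\log\tau_k|$ are both at most $C\Lambda\sqrt{\ell/N}$.

It remains to compare this bound with $\eps_0=\min\{\theta,\ell^{-2}\}$. By \eqref{eq:range}, $\Lambda\sqrt{\ell/N}\leq\sqrt c/L$. Also $\Lambda^2\leq b\Lambda L\leq b\sqrt{cN/\ell}$, so
\[
\Lambda^2\ell^5/N\leq b\sqrt c\,\ell^{9/2}/\sqrt N\leq C\sqrt c.
\]
For small $c$, therefore, $C\Lambda\sqrt{\ell/N}\leq\eps_0/2$.
\end{proof}

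\begin{proof}[Proof of Lemma \ref{lem:sizes}]
Condition on the pilot, which is independent of the forest and of the destinations of the roots. By Lemma \ref{lem:pilot} we may assume that $u_k\leq e^{2\theta}$ for all $k$. Put $\lambda:=\theta/(2b)$. We first show that an individual $v$ of generation $p$ at position $x$ satisfies
\begin{equation}\label{eq:family}
\E\big[e^{\lambda Y_k(v)}\big]-1\leq(1+\eta/4)\lambda h_{p,k}(x),\qquad\P(Y_k(v)>0)\leq\frac{4b}{k-p+1}.
\end{equation}

Fix $k$ and denote the first left side by $w_p(x)$. Then $w_k=e^\lambda-1\leq\lambda e^\theta$. The exponential formula for Poisson processes gives $w_p=\exp(u_pQ_pw_{p+1})-1$. We prove by backward induction that
\[
w_p\leq\lambda e^{(3(k-p)+1)\theta}h_{p,k}.
\]
If this holds at $p+1$, then $z:=u_pQ_pw_{p+1}\leq\lambda e^{3(k-p)\theta}h_{p,k}\leq2b\lambda=\theta$. Hence $w_p\leq ze^z\leq ze^\theta$, as required. Since $e^{4L\theta}=e^{\eta/5}\leq1+\eta/4$, the first bound in \eqref{eq:family} follows.

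The second bound is a form of Kolmogorov's survival estimate, obtained by a fractional linear comparison as in \citet{agresti75}. Let $\psi_q(x')$ be the probability that $Y_k>0$ for an individual of generation $q$ at $x'$. Then $\psi_k=1$ and $\psi_q=1-\exp(-u_qQ_q\psi_{q+1})$. Put $y_q:=Q_{p,q}\psi_q(x)>0$ for $p\leq q\leq k$. For $z\geq0$ we have $1-e^{-z}\leq z/(1+z/2)$, and the function on the right is concave and vanishes at zero. The measure $Q_{p,q}(x,\cdot)$ has mass at most $b$. Jensen's inequality therefore gives
\[
y_q\leq\frac{u_qy_{q+1}}{1+u_qy_{q+1}/(2b)},\qquad\text{that is,}\qquad\frac1{y_q}\geq\frac1{u_qy_{q+1}}+\frac1{2b}.
\]
Now $y_k\leq b$, and products of consecutive $u_q$ are at most $2$. Iterating gives $1/y_p\geq(k-p+1)/(4b)$, which completes the proof of \eqref{eq:family}. For $p\geq1$ it follows that $\E[H(v)]\leq C\ell$, and clearly $H(v)\leq L$.

(a) Let $V$ count the members of $P_k(u)$ on a given PE. Each root goes there independently with probability $1/m$, and $\mu_0(h_{0,k})=1$. By \eqref{eq:family},
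\[
\E\big[e^{\lambda V}\big]=\prod_{v\text{ a root}}\Big(1+\frac{w_0(x_v)}m\Big)\leq e^{(1+\eta/4)\lambda M}.
\]
Thus $\P(V>(1+\eta/2)M)\leq\exp(-\eta^2M/(160bL))$. Since $M/L\geq\ell/c$, assertion (a) is likely.

(b) and (c) Fix $W$ and condition on $\cF_p$, on the event that (a) holds for generation $p$. The members of $P_{p+1}(u)$ on $G$ with keys in $W$ form a Poisson process of total intensity at most $2b|G|M|W|$. Their families are independent marks. Denote the sums in (b) and (c) by $\Sigma_Y$ and $\Sigma_H$. By the exponential formula, \eqref{eq:family} and the inequality $e^z-1\leq2z$ on $[0,1]$,
\[
\log\E\big[e^{\lambda\Sigma_Y}\mid\cF_p\big]\leq C\lambda N|W|,\qquad
\log\E\big[e^{\Sigma_H/L}\mid\cF_p\big]\leq\frac{C\ell|G|M|W|}L.
\]
As $1/\lambda\leq CL$, Markov's inequality shows that (b) and (c) are likely for this $W$. Take a union bound over $p$, $k$, the fewer than $2m$ groups, and the intervals with endpoints in $N^{-1}\mathbb Z\cap[0,2]$. Any interval in $[0,2]$ is contained in one of these that is longer by at most $2/N$. The extra length is absorbed by the terms $L\ell$.
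\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
By scaling and splitting $\varphi$ into its positive and negative parts, we may assume $0\leq\varphi\leq1$. Condition on $\cF_k$, with $|A|\leq2N$. The children of $A$ with keys in $(s,s']$ form a Poisson process of total intensity at most $V:=b|A|(s'-s)$. Bernstein's inequality for Poisson integrals gives
\[
\P\Big(\big|X_A(s')(\varphi)-X_A(s)(\varphi)\big|>\sqrt{2Vz}+z\;\Big|\;\cF_k\Big)\leq2e^{-z}.
\]
Take $z=C\ell$ and a union bound over $s,s'\in N^{-1}\mathbb Z\cap[0,2]$. A general interval lies between two grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/N$. The uncompensated sum is monotone in the interval, and the compensator changes by at most $2b|A|/N\leq4b$. The bound therefore extends to all $s$ and $s'$.
\end{proof}

\end{appendices}
\end{document}
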